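\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]

\title{The Minimax Separation for Cluster-Based Distributional Screening}
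\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the coordinates whose marginal distributions differ among \(r\) given clusters of \(p\)-dimensional observations. Jha et al.\ (2026) showed that a Kolmogorov--Smirnov separation above \(\{8\log(2rp/\eta)/n_{\min}\}^{1/2}\) suffices for exact recovery with probability \(1-\eta\). We determine the separation that is necessary and sufficient. It is the value of a five-variable convex program, maximized over pairs of clusters, up to an additive error of at most \(22\{\log(12/\eta)/n_{\min}\}^{1/2}\). The error does not depend on the dimension, the support size or the number of clusters, and its order cannot be improved in general. No relation among these parameters and the cluster sizes is assumed. The upper bound is attained by a penalized likelihood-ratio rank statistic under arbitrary dependence among coordinates, and the lower bound applies to every selector. The same formula gives the boundary for sure screening and for recovery with prescribed numbers of errors. We also obtain the sharp leading term for uniform concentration of the empirical separations, and we exhibit designs in which no threshold on the Kolmogorov--Smirnov statistic reaches the boundary.
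\end{abstract}

\section{Introduction}
\label{sec:introduction}

When a sample comes divided into groups, a simple way to reduce its dimension is to keep the variables that are distributed differently in different groups. The groups are often very unequal in size, there may be many of them, and the variables may far outnumber the observations. A basic question is how large the differences must be before the relevant variables can be identified.

Marginal screening in high dimensions was developed by \citet{fanlv2008}. Model-free versions for a categorical response include the Kolmogorov filter and its fused extension \citep{maizou2013,maizou2015} and the mean--variance index of \citet{cui2015}. Our starting point is the work of \citet{jha2026}, who threshold the largest pairwise Kolmogorov--Smirnov (KS) distance among \(r\) clusters. Their Theorems~3.1 and~3.2 give uniform concentration of these statistics at radius
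\begin{equation}
\label{eq:source}
 u_n(\eta)=\left\{\frac{2}{n_{\min}}\log\frac{2rp}{\eta}\right\}^{1/2},
\end{equation}
and exact recovery when every active coordinate has separation above \(2u_n(\eta)\). The proofs use the one-sample inequality of \citet{massart1990}. Two-sample inequalities \citep{weidudley2012,underwood2024} can improve the constant, but they too yield only sufficient conditions for a particular statistic.

Sharp boundaries are available in sequence models with a known null distribution. See \citet{butucea2018}, \citet{gaostoev2020} and \citet{abraham2024} for location models, and \citet{gao2019} for thresholding rules in a chi-square model motivated by categorical screening. \citet{moryoussef2026} study multiclass classification with rare features in a Gaussian model. For global testing in supremum norm with unequal variances, \citet{chhor2022} found the minimax rate in the Gaussian model. \citet{kotekal2024} did so for counts, with sharp constants in two asymptotic regimes. In the present problem the null distribution of each coordinate is unknown, the differing clusters and the location of the difference are unknown, and a Gaussian approximation need not hold.

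We determine the minimax separation for this problem, for every \(p\), every support size \(s\), every \(r\) and all cluster sizes. It equals an explicit quantity \(D(\log(p-s),\log s)\) up to an additive term of order \(n_{\min}^{-1/2}\) at fixed confidence. In particular, the leading constant is exact whenever \(p\) and \(n_{\min}\) tend to infinity, at any relative speed. As \(rp\to\infty\), the squared separation required by \citet{jha2026} is too large by a factor of at least \(2-o(1)\) in every design. The factor is \(8\) for a bounded support and a fixed number of equal clusters with \(\log p=o(n_{\min})\), and it is unbounded over unequal designs. Part of the gap belongs to the KS statistic itself, so a different statistic is needed to close it.

Several ingredients come from earlier work. Scanning a binomial likelihood ratio over cut points follows \citet{berkjones1979}. Our confidence band is a variant of the local inequality of \citet{reeve2024} and is related to the bands of \citet{dumbgen2023}. A logarithmic penalty on the rank of a variance, and the reduction of a lower bound to blocks of equal variance, appear in \citet{chhor2022} and \citet{kotekal2024}. The optimality of likelihood-ratio ranking under a uniform prior on supports is used by \citet{gaostoev2020} and \citet{butucea2023}. What we add is the variational formula, a selector that attains it, and matching bounds whose remainder is free of \(p\), \(s\) and \(r\).

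Section~\ref{sec:method} introduces the boundary and the statistic. Section~\ref{sec:theory} states the results, of which Theorem~\ref{thm:main} is the main one. Section~\ref{sec:implementation} comments on implementation and Section~\ref{sec:discussion} on what remains open. The proofs are in Appendix~\ref{app:proofs}.

\section{Penalized likelihood-ratio screening}
\label{sec:method}

\subsection{Sampling framework and recovery criteria}

We use the model of \citet{jha2026}. The clusters are numbered by size, so that
\[
 n_{\min}=n_1\le n_2\le\cdots\le n_r,\qquad r\ge2 .
\]
The following assumption is in force throughout.

\begin{assumption}[Stratified sampling]
The vectors \(\bm X_{gi}\in\R^p\), \(1\le i\le n_g\), \(1\le g\le r\), are independent, and the law of \(\bm X_{gi}\) depends only on \(g\). The coordinates of one vector may be arbitrarily dependent.
\end{assumption}

Let \(F_{gj}\) and \(\wh F_{gj}\) be the population and empirical distribution functions of coordinate \(j\) in cluster \(g\). Continuity is not assumed. Put
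\[
 \Delta_j=\max_{g<h}\norm{F_{gj}-F_{hj}}_\infty,\qquad
 \wh\Delta_j=\max_{g<h}\norm{\wh F_{gj}-\wh F_{hj}}_\infty,\qquad
 \cS=\{j:\Delta_j>0\}.
\]
Coordinates in \(\cS\) are called active. For \(1\le s<p\) and \(\delta>0\), let \(\cP(s,\delta)\) be the class of distributions with \(|\cS|=s\) and \(\min_{j\in\cS}\Delta_j\ge\delta\). Write \(p_0=p-s\).

A selector is any, possibly randomized, estimator \(\wh\cS\) of \(\cS\). For positive integers \(m\) and \(k\), we call it \emph{\((m,k)\)-successful} on the event
\[
 |\wh\cS\setminus\cS|<m\quad\text{and}\quad|\cS\setminus\wh\cS|<k .
\]
Exact recovery is the case \(m=k=1\). Sure screening with fewer than \(s+m\) retained variables is the case \(k=1\). The \emph{minimax separation} \(\delta^*_\eta\) is the infimum of those \(\delta>0\) for which some selector has \(\Pp(\wh\cS=\cS)\ge1-\eta\) throughout \(\cP(s,\delta)\). The class is empty for \(\delta>1\), so \(\delta^*_\eta\le1\).

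\subsection{The recovery boundary}

For \(x,u\in[0,1]\), let
\[
 \kl(x,u)=x\log\frac xu+(1-x)\log\frac{1-x}{1-u}\in[0,\infty]
\]
be the Bernoulli relative entropy, with the usual boundary conventions.

\begin{definition}[Feasible tuples and the boundary]
Let \(g<h\) and \(L,M\ge0\). A tuple \((a,b,x,y,u)\in[0,1]^5\) is feasible if
\begin{align}
 [n_g\kl(x,u)-\log g]_+ +[n_h\kl(y,u)-\log h]_+&\le L,\label{eq:N}\\
 n_g\kl(x,a)+n_h\kl(y,b)&\le M.\label{eq:A}
\end{align}
Let \(\cR_{gh}(L,M)\) be the set of pairs \((a,b)\) occurring in feasible tuples, and put
\[
 D(L,M)=\max_{g<h}\ \max_{(a,b)\in\cR_{gh}(L,M)}|a-b| .
\]
\end{definition}

The feasible set is compact and convex. It is invariant under replacing every entry \(v\) by \(1-v\), so the absolute value may be dropped.

The two constraints describe an overlap between inactive and active coordinates. Condition \eqref{eq:N} says that empirical frequencies \((x,y)\) can occur among \(e^L\) inactive coordinates with population value \(u\). The allowance \(\log g\) reflects the \(g\) clusters of size at most \(n_g\) in which such a deviation may arise. Condition \eqref{eq:A} says that the same frequencies can occur among \(e^M\) active coordinates with population values \((a,b)\).

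Replacing \(\kl(x,u)\) by \(2(x-u)^2\) leads to the more explicit quantity
\begin{equation}
\label{eq:G}
 G(L,M)=\max_{g<h}\max_{0\le\ell\le L}
 \left\{\sqrt{\frac{\ell+\log g}{2n_g}}+\sqrt{\frac{L-\ell+\log h}{2n_h}}
 +\sqrt{\frac{M}{2n_g}+\frac{M}{2n_h}}\right\}.
\end{equation}
Proposition~\ref{prop:explicit} shows that \(D/G\to1\) as \(G\to0\).

\subsection{The screening statistic}

For \(v,u\in[0,1]\), let
\[
 K_g(v,u)=\min\{n_g\kl(x,u):x\in[0,1],\ |x-v|\le3/\sqrt{n_g}\}.
\]
Define
\begin{equation}
\label{eq:T}
 T_j=\max_{g<h}\max_{z\in\R}\min_{u\in[0,1]}
 \Bigl\{[K_g(\wh F_{gj}(z),u)-\log g]_+ +[K_h(\wh F_{hj}(z),u)-\log h]_+\Bigr\},
\end{equation}
and select
\[
 \wh\cS(t)=\{j:T_j>t\}.
\]
The statistic is a two-sample likelihood ratio, maximized over cut points and pairs, in which each cluster pays its own penalty. The tolerance \(3/\sqrt{n_g}\) pays for the search over cut points and makes the penalties \(\log g\) sufficient.

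\section{Theoretical properties}
\label{sec:theory}

For \(\eta\in(0,1)\), put
\[
 w(\eta)=22\left\{\frac{\log(12/\eta)}{n_1}\right\}^{1/2}.
\]

\subsection{Uniform concentration and support recovery}

We begin with the replacement for the radius \eqref{eq:source}.

\begin{theorem}[Sharp uniform concentration]
\label{thm:uniform}
For every \(t\ge0\),
\[
 \Pp\left(\max_{j\le p}|\wh\Delta_j-\Delta_j|>G(t,0)+\frac{6}{\sqrt{n_1}}\right)\le pe^{-t}.
\]
Conversely, for every \(\eta\in(0,1)\) there is a distribution under which
\[
 \Pp\left(\max_{j\le p}|\wh\Delta_j-\Delta_j|\ge D(\log p,0)-w(\eta)\right)\ge1-\eta .
\]
\end{theorem}

Take \(t=\log(p/\eta)\) with \(\eta\) fixed. If \(p\to\infty\) and \(G(\log p,0)\to0\), the two radii are asymptotically equivalent. For equal clusters both are \((1+o(1))\{\log(pr^2)/n_1\}^{1/2}\).

The next result bounds the two errors of the new statistic. Here and below, \(\dist\) is the \(\ell_1\) distance in \(\R^2\).

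\begin{theorem}[Coordinatewise screening errors]
\label{thm:errors}
Let \(t,M\ge0\).
\begin{enumerate}[label=(\roman*)]
\item If \(j\notin\cS\), then \(\Pp(T_j>t)\le e^{-t}\).
\item If, for some \(g<h\) and \(z\in\R\),
\[
 \dist\bigl((F_{gj}(z),F_{hj}(z)),\cR_{gh}(t,M)\bigr)>16/\sqrt{n_1},
\]
then \(\Pp(T_j\le t)\le e^{-M}\). This applies in particular when \(\Delta_j>D(t,M)+16/\sqrt{n_1}\).
\end{enumerate}
\end{theorem}

Our main theorem shows that no procedure does appreciably better.

\begin{theorem}[The boundary for support recovery]
\label{thm:main}
Let \(1\le s<p\), \(1\le m\le p_0\) and \(1\le k\le1+s/4\) be integers, and let \(\eta\in(0,1)\). Put
\[
 L=\log(p_0/m),\qquad M=\log(s/k).
\]
\begin{enumerate}[label=(\roman*)]
\item Suppose \(\delta\ge D(L,M)+w(\eta)\) and \(L+\log(2/\eta)\le t\le L+\log(4/\eta)\). Under every distribution in \(\cP(s,\delta)\), the selector \(\wh\cS(t)\) is \((m,k)\)-successful with probability at least \(1-\eta\).
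\item Suppose \(0<\delta\le D(L,M)-w(\eta)\). For every selector there is a distribution in \(\cP(s,\delta)\), with independent coordinates and continuous marginals, under which it is \((m,k)\)-successful with probability at most
\[
 \eta+\left(2-\frac1k\right)\frac{m}{p_0+1}.
\]
\end{enumerate}
\end{theorem}

If \(s\le p/2\), part (i) allows \(t=\log\{2p/(m\eta)\}\), which does not involve \(s\), \(k\) or \(\delta\). The selector in part (ii) may know all three. The last term in (ii) accounts for guessing: when \(s=k=1\), a random set of \(m\) coordinates succeeds with probability \(m/(p_0+1)\).

\begin{corollary}[Minimax separation for exact recovery]
\label{cor:minimax}
For \(0<\eta<1/4\) and all values of \(p,s,r,n_1,\ldots,n_r\),
\begin{equation}
\label{eq:minimax}
 \bigl|\delta^*_\eta-D(\log p_0,\log s)\bigr|\le22\left\{\frac{\log(12/\eta)}{n_1}\right\}^{1/2}.
\end{equation}
For fixed \(\eta\), the ratio \(\delta^*_\eta/D(\log p_0,\log s)\) tends to one as \(\min(p,n_1)\to\infty\), uniformly in the other parameters. The order of the remainder cannot be reduced in general: for \(p=r=2\), \(s=1\) and \(n_1=n_2\),
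\[
 D(0,0)\le\sqrt{\frac{\log2}{2n_1}},\qquad
 \delta^*_\eta\ge\min\left\{\frac14,\sqrt{\frac{\log\{1/(4\eta)\}}{5n_1}}\right\}.
\]
\end{corollary}

\subsection{How the cluster sizes enter the boundary}

\begin{proposition}[Explicit forms]
\label{prop:explicit}
Write \(D=D(L,M)\) and \(G=G(L,M)\).
\begin{enumerate}[label=(\roman*)]
\item In every design,
\[
 \frac{G}{\sqrt{1+4G^2}}\le D\le\min(G,1).
\]
Consequently, up to absolute constant factors,
\[
 D\asymp\min\left\{1,\ \max_{g\le r}\sqrt{\frac{L+M+\log g}{n_g}}\right\}.
\]
\item Suppose \(n_1=\cdots=n_r\) and \(L\ge\log2\), and put \(\bar L=L+\log\{r(r-1)\}\). Then \(G=(\sqrt{\bar L}+\sqrt M)/\sqrt{n_1}\), and
\[
 D=\max\{2a-1:\ a,x\in[0,1],\ 2n_1\kl(x,1/2)\le\bar L,\ 2n_1\kl(x,a)\le M\}.
\]
\end{enumerate}
\end{proposition}

By the Cauchy--Schwarz inequality, \(G(\log p_0,\log s)\le2\{\log(rp)/n_1\}^{1/2}\). For fixed \(\eta\) and \(rp\to\infty\), Theorem~\ref{thm:main} therefore needs at most \(1/2+o(1)\) times the squared separation \(\{2u_n(\eta)\}^2\), in every design. Table~\ref{tab:comparison}, which follows from \eqref{eq:G}, shows that the gain is usually larger.

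\begin{table}[ht]
\centering
\caption{Leading term of \(n_1\delta^2/\log p\) for exact recovery. Here \(\eta\) is fixed, \(p\to\infty\), \(s=p^{\vartheta+o(1)}\le p/2\) and \(\log(rp)=o(n_1)\).}
\label{tab:comparison}
\begin{tabular}{lcc}
\toprule
Design & \(\delta=2u_n(\eta)\) & \(\delta=\delta^*_\eta\)\\
\midrule
Equal sizes, \(r\) fixed & \(8\) & \((1+\sqrt\vartheta)^2\)\\
Equal sizes, \(r=p^{\varrho+o(1)}\) & \(8(1+\varrho)\) & \((\sqrt{1+2\varrho}+\sqrt\vartheta)^2\)\\
\(n_2/n_1\gg\log(rp)/\log p\) & \(8\log(rp)/\log p\) & \((1+\sqrt\vartheta)^2/2\)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A contrast with Kolmogorov--Smirnov thresholding}

Theorem~\ref{thm:uniform} can be applied separately to the inactive and the active coordinates. For fixed \(\eta\), it shows that a suitable threshold on \(\wh\Delta_j\) recovers \(\cS\) at separation \(G(\log p_0,0)+G(\log s,0)+O(n_1^{-1/2})\). This differs from \(G(\log p_0,\log s)\) by \(O(\sqrt{\log r/n_1})\). Hence the KS screen is first-order minimax when \(\log r=o(\log p)\) and \(\log p=o(n_1)\).

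Neither condition can simply be dropped. Along a sequence of designs, say that \emph{KS ranking fails at \(\delta\)} if, under some sequence of distributions in \(\cP(s,\delta)\),
\[
 \Pp\left(\max_{j\notin\cS}\wh\Delta_j\ge\min_{j\in\cS}\wh\Delta_j\right)\to1 .
\]
On this event no threshold recovers \(\cS\), even one chosen by an oracle.

\begin{proposition}[Suboptimality of KS ranking]
\label{prop:ks}
Fix \(\eta\in(0,1/4)\) and let \(s=p_0\).
\begin{enumerate}[label=(\roman*)]
\item Let \(r=2\), \(n_1\to\infty\), \(n_2/n_1\to\infty\) and \((\log p)/n_1\to\gamma\in(0,\infty)\). Then
\[
 \delta^*_\eta\to d_\gamma:=\sqrt{1-e^{-2\gamma}},
\]
and KS ranking fails at some fixed \(\delta>d_\gamma\). If \(\gamma>\log2\), it fails at every fixed positive \(\delta<1-\exp(-\gamma e^\gamma/2)\).
\item For integers \(\nu\to\infty\), let \(s=\lceil e^\nu\rceil\), \(r=\lceil e^{4\nu^2}\rceil\), \(n_1=n_2=\nu^3\) and \(n_3=\cdots=n_r=\nu^4\), so that \(\log(rp)=o(n_1)\). Then \(\delta^*_\eta\sim2\sqrt2/\nu\), and KS ranking fails at \(\kappa/\nu\) for every \(0<\kappa<2\sqrt2+1\).
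\end{enumerate}
\end{proposition}

The loss in (i) is unbounded as \(\delta\uparrow1\). The selector \(\wh\cS(t)\) tolerates any \(\gamma<\frac12\log\{1/(1-\delta^2)\}\), whereas KS ranking already fails at \(\gamma=\log\log\{1/(1-\delta)\}\) when \(\delta\) is close to one.

\section{Use and implementation}
\label{sec:implementation}

The statistic \(T_j\) depends only on the ordering of column \(j\), so it is unchanged by strictly increasing transformations. By Theorem~\ref{thm:errors}(i), \(e^{-T_j}\) is a valid \(p\)-value, also in the presence of ties. After sorting, a column requires \(O(r\sum_gn_g)\) one-dimensional convex minimizations. With \(k=1\), success implies \(\cS\subseteq\wh\cS(t)\). The preservation of posterior probabilities and Bayes risk in \citet[Theorem~3.6]{jha2026} then applies, under the sufficiency assumption made there.

The numerical constants were chosen to keep the proofs short. For moderate \(p\) and \(r\), the remainder \(w(\eta)\) can exceed \(2u_n(\eta)\), and the earlier explicit condition is then the smaller one. In practice \(T_j\) can also be calibrated by permutation.

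\section{Discussion and conclusion}
\label{sec:discussion}

Up to the sampling error of a single empirical distribution function, the difficulty of marginal cluster screening is described by the function \(D\). Its first argument is the price of excluding inactive coordinates, and its second is the price of retaining active ones. The number of clusters enters only through the rank of each cluster in the order of sizes.

Theorem~\ref{thm:main} does not describe the error probability inside the window of width \(n_1^{-1/2}\). When \(s\) and \(p_0\) both grow, the transition may be narrower than this window. The partition has also been treated as given, and the corresponding boundary for labels estimated from the same data is not addressed here.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Preliminary inequalities}

We use two properties of \(\kl\). First, if \(x\) lies between \(u\) and \(x'\), then
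\begin{equation}
\label{eq:slope}
 \sqrt{\kl(x',u)}\ge\sqrt{\kl(x,u)}+\sqrt2\,|x'-x| .
\end{equation}
This is trivial for \(u\in\{0,1\}\). Otherwise \(f=\kl(\cdot,u)\) has minimum zero and \(f''\ge4\). Hence \(f\le(f')^2/8\), and \(|(\sqrt f)'|\ge\sqrt2\) away from \(u\). The case \(x=u\) is Pinsker's inequality.

Second, \emph{contraction toward \(v\in[0,1]\) with factor \(\lambda\in[0,1]\)} is the map \(x\mapsto\lambda x+(1-\lambda)v\). By joint convexity,
\begin{equation}
\label{eq:contract}
 \kl\bigl(\lambda x+(1-\lambda)v,\ \lambda u+(1-\lambda)v\bigr)\le\lambda\kl(x,u).
\end{equation}

\begin{lemma}[Perturbation of feasible tuples]
\label{lem:perturb}
Fix \(g<h\).
\begin{enumerate}[label=(\roman*)]
\item Suppose \((x,y,u)\) satisfies \eqref{eq:N}, \((a,b,x',y')\) satisfies \eqref{eq:A}, and \(|x-x'|,|y-y'|\le\varepsilon\). Then \(\dist((a,b),\cR_{gh}(L,M))\le4\varepsilon\).
\item If \(L'\ge L\) and \(M'\ge M\), every point of \(\cR_{gh}(L',M')\) is within distance
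\[
 \{3(\sqrt{L'}-\sqrt L)+2(\sqrt{M'}-\sqrt M)\}/\sqrt{n_1}
\]
of \(\cR_{gh}(L,M)\). The same quantity bounds \(D(L',M')-D(L,M)\).
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
(i) We may assume \(\varepsilon>0\). Use the factor \(\lambda=1/(1+2\varepsilon)\) in three contractions:
\[
 (x,y,u)\text{ toward }\frac12,\qquad
 (x',a)\text{ toward }\frac12+\frac{x-x'}{2\varepsilon},\qquad
 (y',b)\text{ toward }\frac12+\frac{y-y'}{2\varepsilon}.
\]
All three centers lie in \([0,1]\). Both \(x\) and \(x'\) are sent to \(\lambda(x+\varepsilon)\), and both \(y\) and \(y'\) to \(\lambda(y+\varepsilon)\). By \eqref{eq:contract}, the images form a feasible tuple. Each of \(a\) and \(b\) has moved by at most \(1-\lambda\le2\varepsilon\).

(ii) Start from a tuple feasible for \((L',M')\). If \(M'>M\), contract \(a\) toward \(x\) and \(b\) toward \(y\) with factor \(M/M'\). Then \eqref{eq:A} holds with \(M\). Pinsker's inequality gives \(|a-x|+|b-y|\le\sqrt{M'/n_1}\), so the total displacement is at most
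\[
 (1-M/M')\sqrt{M'/n_1}\le2(\sqrt{M'}-\sqrt M)/\sqrt{n_1}.
\]
If \(L'>L\), let \(\ell_1,\ell_2\) be the two summands in \eqref{eq:N} and put \(\theta=\sqrt{L/L'}\). The triangle inequality in the plane gives
\[
 \sqrt{n_g\kl(x,u)}\le\sqrt{\ell_1+\log g}\le\sqrt{\theta^2\ell_1+\log g}+(1-\theta)\sqrt{\ell_1},
\]
and the last term is at most \(\sqrt{L'}-\sqrt L\). The same holds for \(y\). Move \(x\) and \(y\) toward \(u\) by \(\varepsilon=(\sqrt{L'}-\sqrt L)/\sqrt{2n_1}\), stopping if \(u\) is reached. By \eqref{eq:slope}, the new summands are at most \(\theta^2\ell_1\) and \(\theta^2\ell_2\), so \eqref{eq:N} holds with \(L\). Now apply (i) and \(4/\sqrt2<3\). The statement about \(D\) follows because \(|a-b|\) is \(1\)-Lipschitz for \(\dist\). \(\square\)

\begin{lemma}[A binomial lower bound]
\label{lem:binomial}
Let \(N\sim\operatorname{Binomial}(n,u)\), \(c\ge1\), and \(x\in[0,1]\) with \(\kl(x,u)<\infty\). Then \(q=\Pp\{|N/n-x|\le(2c+1)/\sqrt n\}\) satisfies
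\[
 1/q\le1+3e^{-2c^2}e^{n\kl(x,u)} .
\]
\end{lemma}

\noindent\textbf{Proof.}
If \(|x-u|\le(c+1)/\sqrt n\), Hoeffding's inequality gives \(1-q\le2e^{-2c^2}<1/3\). Hence \(1/q-1\le3e^{-2c^2}\).

Otherwise assume, by symmetry, that \(x>u+(c+1)/\sqrt n\). Put \(v=x-(c+1)/\sqrt n\) and \(v'=x-c/\sqrt n\), so that \(0<u<v<v'<x\). Under \(\operatorname{Binomial}(n,v)\), the event \(|N/n-v|\le1/\sqrt n\) has probability at least \(3/4\) by Chebyshev's inequality. It is contained in the event defining \(q\). The log-likelihood ratio of \(v\) against \(u\) is \(n\{\kl(N/n,u)-\kl(N/n,v)\}\), an increasing affine function of \(N/n\). On this event it is therefore at most \(n\kl(v',u)\), which is at most \(n\kl(x,u)-2c^2\) by \eqref{eq:slope}. Thus \(q\ge\frac34e^{2c^2-n\kl(x,u)}\). \(\square\)

\subsection{Proof of the uniform concentration result}

Define
\[
 W_{gj}=\sup_zK_g(\wh F_{gj}(z),F_{gj}(z)),\qquad
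 Y_{gj}=[W_{gj}-\log g]_+,\qquad
 Y_j=\max_{g<h}(Y_{gj}+Y_{hj}).
\]

\begin{lemma}[A relative-entropy band]
\label{lem:band}
For every \(\ell\ge0\), \(\Pp(W_{gj}>\ell)\le\frac1{100}e^{-\ell-5\sqrt\ell}\).
\end{lemma}

\noindent\textbf{Proof.}
Write \(n=n_g\). By the quantile transformation we may take \(\wh F_{gj}=\wh U\circ F_{gj}\), where \(\wh U\) is the empirical distribution function of \(n\) independent uniform variables. Put \(t=(\sqrt\ell+2\sqrt2)^2\) and \(\bar d=\sqrt{t/(2n)}\). Fix a sign \(\sigma\in\{-1,1\}\) and let
\[
 d(u)=\max\{\sigma(x-u):x\in[0,1],\ n\kl(x,u)\le t\}.
\]
The set \(\{(x,u):n\kl(x,u)\le t\}\) is compact and convex. So \(d\) is concave and upper semicontinuous, and hence continuous, on \([0,1]\). Pinsker's inequality gives \(0\le d\le\bar d\), so the total variation of \(d\) is at most \(2\bar d\).

Let \(\Theta(u)\) be \(2\bar du\) plus the variation of \(d\) on \([0,u]\). This function is continuous and increasing, and \(\Theta(1/2)\le3\bar d\). Divide \([0,1/2]\) into
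\[
 J=\lceil3\bar d\sqrt n\rceil\le7+3\sqrt{\ell/2}
\]
intervals, on each of which \(\Theta\) increases by at most \(1/\sqrt n\).

The process \(Z(u)=\{\wh U(u)-u\}/(1-u)\), \(0\le u<1\), is a martingale. Let \(v\) be the right endpoint of one of the intervals, and let \(d'>d(v)\). Apply Doob's inequality to \(\exp\{\theta\sigma(1-v)Z(u)\}\) and optimize over \(\theta>0\). This gives the binomial Chernoff bound
\[
 \Pp\left\{\sup_{u\le v}\sigma(1-v)Z(u)\ge d'\right\}\le e^{-n\kl(v+\sigma d',v)}\le e^{-t},
\]
where the middle term is read as zero if \(v+\sigma d'\notin[0,1]\). Let \(d'\downarrow d(v)\). Outside an event of probability at most \(e^{-t}\), every \(u\) in the interval satisfies
\[
 \sigma\{\wh U(u)-u\}\le d(v)\frac{1-u}{1-v}\le d(v)+2\bar d(v-u)
 \le d(u)+\Theta(v)-\Theta(u)\le d(u)+\frac1{\sqrt n}.
\]
Reflecting the sample about \(1/2\) gives the same bounds on \([1/2,1]\), first for left limits and then, by continuity of \(d\), for \(\wh U\) itself.

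Take a union bound over the two signs, the two halves and the intervals. With probability at least \(1-4Je^{-t}\), for every \(u\) there is \(x'\) with \(|x'-\wh U(u)|\le1/\sqrt n\) and \(n\kl(x',u)\le t\). Move \(x'\) toward \(u\) by \(2/\sqrt n\), stopping if \(u\) is reached. By \eqref{eq:slope}, the resulting point \(x\) has \(n\kl(x,u)\le\ell\). Hence \(W_{gj}\le\ell\) on this event. Finally,
\[
 4Je^{-t}\le28e^{-8}(1+\sqrt\ell/3)e^{-\ell-4\sqrt{2\ell}}\le\tfrac1{100}e^{-\ell-5\sqrt\ell}.\qquad\square
\]

\begin{lemma}[The largest pair]
\label{lem:pair}
For every \(j\) and \(t\ge0\), \(\Pp(Y_j>t)\le e^{-t}\).
\end{lemma}

\noindent\textbf{Proof.}
For \(y\ge0\), let \(\psi(y)=\sum_g\Pp(Y_{gj}>y)\). We have \(5\sqrt{y+\log g}\ge4\sqrt y+3\sqrt{\log g}\) and
\[
 \sum_{g\ge1}g^{-1}e^{-3\sqrt{\log g}}\le1+\int_0^\infty e^{-3\sqrt v}\,dv=\frac{11}9 .
\]
Lemma~\ref{lem:band} therefore gives \(\psi(y)\le\frac1{80}e^{-y-4\sqrt y}\).

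Suppose \(Y_j>t\) but no single \(Y_{gj}\) exceeds \(t\). Then there are \(g\ne h\) and an integer \(i\ge0\) with \(Y_{gj}\in(i,i+1]\) and \(Y_{hj}>[t-i-1]_+\). Since different clusters are independent,
\[
 \Pp(Y_j>t)\le\psi(t)+\sum_{i\ge0}\psi(i)\psi([t-i-1]_+)
 \le e^{-t}\left(\frac1{80}+\frac{e}{80^2}\sum_{i\ge0}e^{-4\sqrt i}\right).
\]
The last sum is at most \(9/8\), which proves the claim. \(\square\)

\medskip
Both lower bounds below use the notation
\begin{equation}
\label{eq:constants}
 c=\sqrt{\log(12/\eta)},\qquad
 \varepsilon=\frac{2c+1}{\sqrt{n_1}},\qquad
 \beta=3e^{-2c^2}=\frac{\eta^2}{48}.
\end{equation}
Since \(c>4/3\), we have \(8\varepsilon\le w(\eta)\). Given \(g<h\), define the blocks
\begin{equation}
\label{eq:blocks}
 B_1=\{1,\ldots,\lceil g/2\rceil\},\qquad B_2=\{\lceil g/2\rceil+1,\ldots,h\}.
\end{equation}
Then \(|B_1|\ge g/2\) and \(|B_2|\ge h/2\). Clusters in \(B_1\) have size at most \(n_g\), and those in \(B_2\) have size at most \(n_h\). If \eqref{eq:N} holds with summands \(\ell_1,\ell_2\), then
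\begin{equation}
\label{eq:product}
 \left(1+\frac{\beta e^{n_g\kl(x,u)}}{|B_1|}\right)
 \left(1+\frac{\beta e^{n_h\kl(y,u)}}{|B_2|}\right)
 \le(1+2\beta e^{\ell_1})(1+2\beta e^{\ell_2})\le1+6\beta e^L .
\end{equation}

\noindent\textbf{Proof of Theorem \ref{thm:uniform}.}
By Pinsker's inequality and the definition of \(K_g\),
\[
 \norm{\wh F_{gj}-F_{gj}}_\infty\le\sqrt{\frac{Y_{gj}+\log g}{2n_g}}+\frac3{\sqrt{n_g}} .
\]
The error \(|\wh\Delta_j-\Delta_j|\) is at most the largest sum of these norms over two distinct clusters. On \(\{Y_j\le t\}\) it is thus at most \(G(t,0)+6/\sqrt{n_1}\). Lemma~\ref{lem:pair} and a union bound give the first assertion.

For the converse, take a pair and a tuple attaining \(D(\log p,0)\). As \(M=0\), we have \(|x-y|=D(\log p,0)\). Let all entries of the data be independent \(\operatorname{Bernoulli}(u)\), so that every \(\Delta_j\) is zero. Call a coordinate extreme if some cluster in \(B_1\) has frequency within \(\varepsilon\) of \(x\) and some cluster in \(B_2\) has frequency within \(\varepsilon\) of \(y\).

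If \(N\) independent events each have probability at least \(1/(1+\alpha)\), their union has probability at least \(1/(1+\alpha/N)\), because \((1+1/\alpha)^N\ge1+N/\alpha\). Apply this within each block, using Lemma~\ref{lem:binomial}. By \eqref{eq:product}, a coordinate is extreme with probability at least \(1/(1+6\beta p)\). A second application shows that some coordinate is extreme with probability at least \(1/(1+6\beta)\ge1-\eta\). Such a coordinate has \(\wh\Delta_j\ge|x-y|-2\varepsilon\). \(\square\)

\subsection{Proofs for support recovery}

\noindent\textbf{Proof of Theorem \ref{thm:errors}.}
For inactive \(j\), choosing \(u=F_{1j}(z)\) in \eqref{eq:T} gives \(T_j\le Y_j\). Part (i) follows from Lemma~\ref{lem:pair}.

For (ii), write \((a,b)=(F_{gj}(z),F_{hj}(z))\) and \((x',y')=(\wh F_{gj}(z),\wh F_{hj}(z))\). The variables \(n_g\kl(x',a)\) and \(n_h\kl(y',b)\) are independent. By the two-sided Chernoff bound, each is stochastically at most \(\log2\) plus a standard exponential variable. With \(M'=(\sqrt M+2)^2\le4e^{\sqrt M}\), it follows that
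\[
 \Pp\{n_g\kl(x',a)+n_h\kl(y',b)>M'\}\le4(1+M'-\log4)e^{-M'}\le16e^{-4}e^{-M}\le e^{-M}.
\]
Suppose that this sum is at most \(M'\) and that \(T_j\le t\). By \eqref{eq:T}, some \((x,y,u)\) satisfies \eqref{eq:N} with \(L=t\) and has \(|x-x'|,|y-y'|\le3/\sqrt{n_1}\). Lemma~\ref{lem:perturb}(i) places \((a,b)\) within \(12/\sqrt{n_1}\) of \(\cR_{gh}(t,M')\). Lemma~\ref{lem:perturb}(ii) then places it within \(16/\sqrt{n_1}\) of \(\cR_{gh}(t,M)\), contrary to the hypothesis. Hence \(\Pp(T_j\le t)\le e^{-M}\).

If \(\Delta_j>D(t,M)+16/\sqrt{n_1}\), some \(g<h\) and \(z\) give \(|a-b|>D(t,M)+16/\sqrt{n_1}\), and the distance condition follows. \(\square\)

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}(i).}
Put \(M'=M+\log(2/\eta)\). With \(c\) as in \eqref{eq:constants}, both \(\sqrt t-\sqrt L\) and \(\sqrt{M'}-\sqrt M\) are at most \(c\). By Lemma~\ref{lem:perturb}(ii),
\[
 D(t,M')+\frac{16}{\sqrt{n_1}}\le D(L,M)+\frac{5c+16}{\sqrt{n_1}}<\delta .
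\]
Theorem~\ref{thm:errors} now gives
\[
 \E|\wh\cS(t)\setminus\cS|\le p_0e^{-t}\le m\eta/2,\qquad
 \E|\cS\setminus\wh\cS(t)|\le se^{-M'}=k\eta/2 .
\]
Apply Markov's inequality to each count. \(\square\)

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}(ii).}
Take \(g<h\) and a feasible tuple with \(a-b=D(L,M)\). Use the notation \eqref{eq:constants} and \eqref{eq:blocks}. The hypothesis on \(\delta\) forces \(\varepsilon<1/8\). Enlarge every cluster in \(B_1\) to size \(n_g\) and every cluster in \(B_2\) to size \(n_h\). A selector may ignore the additional observations, so it suffices to prove the bound in this larger experiment.

\smallskip
\emph{Step 1: the prior.}
Let \(Q_v\) have density \(v\) on \((0,1)\) and \(1-v\) on \((1,2)\). The KS distance between \(Q_v\) and \(Q_{v'}\) is \(|v-v'|\). The frequency of a sample will mean its proportion in \((0,1)\). Put
\[
 \lambda=1-4\varepsilon,\qquad u'=\lambda u+2\varepsilon,\qquad
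 v_1=\max(\lambda a,u'),\qquad v_2=\min(\lambda b+4\varepsilon,u').
\]
These parameters lie in \((0,1)\), and
\[
 v_1-v_2\ge\lambda(a-b)-4\varepsilon\ge D(L,M)-8\varepsilon\ge\delta .
\]
Choose \(\cS\) uniformly among the sets of size \(s\). Independently for each \(j\in\cS\) and \(i=1,2\), mark a uniformly chosen cluster in \(B_i\) and give it the marginal \(Q_{v_i}\) in coordinate \(j\). All other marginals are \(Q_{u'}\), and the coordinates are independent. Every resulting distribution belongs to \(\cP(s,\delta)\). We bound the success probability averaged over this prior.

Given \(\cS\), the columns of the data are independent, with a common law \(P_0\) outside \(\cS\) and a common mixture law \(P_1\) inside. For a cluster \(f\in B_i\), let \(\rho_f\) be the likelihood ratio of its sample under \(Q_{v_i}\) against \(Q_{u'}\). Then
\[
 \Lambda=\frac{dP_1}{dP_0}=\prod_{i=1}^2\frac1{|B_i|}\sum_{f\in B_i}\rho_f .
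\]
Let \(\Lambda_j\) be its value on column \(j\). With independent uniform variables \(U_j\), define
\[
 \Pi_j=P_0(\Lambda>\Lambda_j)+U_jP_0(\Lambda=\Lambda_j),
\]
where \(\Lambda_j\) is held fixed inside the probabilities. The \(\Pi_j\) are almost surely distinct, and they are uniform for inactive \(j\). Moreover, \(\Pi_j<\Pi_{j'}\) implies \(\Lambda_j\ge\Lambda_{j'}\).

\smallskip
\emph{Step 2: reduction to ranking.}
The posterior probability of a support \(S\) is proportional to \(\prod_{j\in S}\Lambda_j\). A set \(A\) of size \(d\) is successful exactly when \(|A\cap S|>\max(d-m,s-k)\). Suppose \(j'\in A\), \(j\notin A\) and \(\Lambda_j\ge\Lambda_{j'}\), and let \(A'\) result from replacing \(j'\) by \(j\). Any support for which \(A\) succeeds and \(A'\) fails contains \(j'\) but not \(j\). Exchanging the two indices maps these supports injectively to supports for which \(A'\) succeeds and \(A\) fails, without lowering their posterior probability. So \(A'\) is at least as good as \(A\).

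We may therefore assume that the selector returns the coordinates with the \(d\) smallest \(\Pi_j\), for some random \(d\). Let \(\Pi_*\) be the \(m\)th smallest value among inactive coordinates. Success then implies
\begin{equation}
\label{eq:necessary}
 \#\{j\in\cS:\Pi_j>\Pi_*\}\le k-1 .
\end{equation}
From now on we condition on \(\cS\). The variable \(\Pi_*\) is independent of the active columns and their marks, and
\begin{equation}
\label{eq:orderstat}
 \E\Pi_*=m/(p_0+1)\le e^{-L}.
\end{equation}

\smallskip
\emph{Step 3: likelihood-ratio levels.}
We choose levels \(\theta_1,\theta_2\). Let \(q_i\) be the probability of \(\rho_f\ge\theta_i\) for an unmarked cluster \(f\in B_i\). Let \(\omega_i\) be the probability of \(\rho_f\le\theta_i\) for a marked one. We claim that the levels can be chosen so that
\begin{equation}
\label{eq:levels}
\begin{aligned}
 1/q_1&\le1+\beta e^{n_g\kl(x,u)},&\qquad 1/\omega_1&\le1+\beta e^{n_g\kl(x,a)},\\
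 1/q_2&\le1+\beta e^{n_h\kl(y,u)},& 1/\omega_2&\le1+\beta e^{n_h\kl(y,b)}.
\end{aligned}
\end{equation}
If \(v_i=u'\), then \(\rho_f\equiv1\) on \(B_i\), and \(\theta_i=1\) gives \(q_i=\omega_i=1\).

If \(v_1=\lambda a>u'\), then on \(B_1\) the ratio \(\rho_f\) is an increasing exponential function of the frequency. Let \(\theta_1\) be its value at \(\lambda x+\varepsilon\). A frequency within \(\varepsilon\) of \(\lambda x+2\varepsilon\) gives \(\rho_f\ge\theta_1\), and one within \(\varepsilon\) of \(\lambda x\) gives \(\rho_f\le\theta_1\). Contraction toward \(1/2\) and toward \(0\) shows that
\[
 \kl(\lambda x+2\varepsilon,u')\le\kl(x,u),\qquad\kl(\lambda x,v_1)\le\kl(x,a).
\]
Lemma~\ref{lem:binomial} gives the first line of \eqref{eq:levels}.

If \(v_2=\lambda b+4\varepsilon<u'\), then on \(B_2\) the ratio decreases in the frequency. Let \(\theta_2\) be its value at \(\lambda y+3\varepsilon\). Use the windows of radius \(\varepsilon\) around \(\lambda y+2\varepsilon\) and \(\lambda y+4\varepsilon\). Contraction toward \(1/2\) and toward \(1\) shows that
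\[
 \kl(\lambda y+2\varepsilon,u')\le\kl(y,u),\qquad\kl(\lambda y+4\varepsilon,v_2)\le\kl(y,b),
\]
and the second line follows in the same way.

\smallskip
\emph{Step 4: there are enough weak columns.}
Call an active column weak if, for \(i=1,2\), its marked cluster in \(B_i\) has \(\rho_f\le\theta_i\). Active columns are weak independently, with probability \(\omega=\omega_1\omega_2\). By \eqref{eq:levels} and \eqref{eq:A},
\[
 1/\omega-1\le3\beta e^M=3\beta s/k .
\]
In an infinite sequence of such trials, the number of non-weak columns before the \((2k-1)\)th weak one has mean \((2k-1)(1/\omega-1)\le6\beta s\). If fewer than \(2k-1\) of the first \(s\) are weak, this number is at least \(s-2k+2\ge s/2\). By Markov's inequality,
\begin{equation}
\label{eq:weak}
 \Pp(\text{fewer than }2k-1\text{ active columns are weak})\le12\beta .
\end{equation}

\smallskip
\emph{Step 5: a weak column rarely ranks ahead of \(\Pi_*\).}
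Consider the probability density, with respect to \(P_0\),
\[
 H=\prod_{i=1}^2\frac1{|B_i|q_i}\sum_{f\in B_i}\1\{\rho_f\ge\theta_i\}.
\]
By independence, \eqref{eq:levels} and \eqref{eq:product},
\[
 \E_0H^2=\prod_{i=1}^2\left(1+\frac{1/q_i-1}{|B_i|}\right)\le1+6\beta e^L .
\]
A column with law \(H\,dP_0\) is obtained from \(P_0\) by picking one cluster uniformly in each block \(B_i\) and conditioning on its ratio being at least \(\theta_i\). Both for this column and for a weak active column, \(\Lambda\) has the form
\[
 \prod_{i=1}^2\frac{\xi_i+R_i}{|B_i|}.
\]
Here \(R_i\) is a sum of \(|B_i|-1\) independent ratios of unmarked clusters, and \(\xi_1,\xi_2,R_1,R_2\) are independent. Under \(H\,dP_0\) we have \(\xi_i\ge\theta_i\), while for a weak column \(\xi_i\le\theta_i\). Thus \(\Lambda\) is stochastically smaller for a weak column.

For fixed \(U_j\), the value \(\Pi_j\) is nonincreasing in \(\Lambda_j\). Hence, for \(\pi\in[0,1]\), the Cauchy--Schwarz inequality gives
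\[
 \Pp(\Pi_j\le\pi\mid j\text{ weak})\le\E_0[H\1\{\Pi_j\le\pi\}]
 \le\pi+\sqrt{\pi\E_0(H-1)^2}\le\pi+\sqrt{6\beta e^L\pi}.
\]
Integrating over \(\Pi_*\), with Jensen's inequality and \eqref{eq:orderstat}, yields
\begin{equation}
\label{eq:beats}
 \Pp(\Pi_j\le\Pi_*\mid j\text{ weak})\le\frac m{p_0+1}+\sqrt{6\beta}.
\end{equation}

\smallskip
\emph{Step 6: conclusion.}
Condition on which active columns are weak. If there are at least \(2k-1\), then \eqref{eq:necessary} requires at least \(k\) of the first \(2k-1\) to have \(\Pi_j\le\Pi_*\). By Markov's inequality, \eqref{eq:weak} and \eqref{eq:beats}, the success probability is at most
\[
 12\beta+\frac{2k-1}k\left(\frac m{p_0+1}+\sqrt{6\beta}\right).
\]
Finally, \(12\beta+2\sqrt{6\beta}=\eta^2/4+\eta/\sqrt2\le\eta\). \(\square\)

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:minimax}.}
Take \(m=k=1\) in Theorem~\ref{thm:main}. Since \(\eta+1/(p_0+1)\le\eta+1/2<1-\eta\), its two parts give \eqref{eq:minimax}. Since \(p_0s\ge p-1\), Proposition~\ref{prop:explicit}(i), proved below, bounds \(D(\log p_0,\log s)\) from below by a constant multiple of \(\min\{1,\sqrt{\log(p-1)/n_1}\}\). This gives the limit.

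In the final example, \(D(0,0)\le G(0,0)=\sqrt{\log2/(2n_1)}\). Let all entries be independent \(\operatorname{Bernoulli}(1/2)\), except that the active coordinate has parameter \(1/2+\delta\) in cluster~1. For \(\delta\le1/4\), the relative entropy between the two choices of support is
\[
 n_1\delta\log\frac{1+2\delta}{1-2\delta}\le5n_1\delta^2 .
\]
Any test between two laws with relative entropy at most \(\alpha\) has maximal error at least \(e^{-\alpha}/4\) \citep[Theorem~2.2]{tsybakov2009}. The stated bound follows. \(\square\)

\subsection{Proofs for the explicit forms and the Kolmogorov--Smirnov contrast}

\noindent\textbf{Proof of Proposition \ref{prop:explicit}.}
(i) For a feasible tuple, write
\[
 |a-b|\le|x-u|+|y-u|+(|a-x|+|b-y|).
\]
Pinsker's inequality and the Cauchy--Schwarz inequality bound these three terms by those in \eqref{eq:G}, with \(\ell\) the first summand in \eqref{eq:N}. So \(D\le G\), and clearly \(D\le1\).

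For the lower bound, let \((g,h,\ell)\) attain \(G\). Put \(\lambda=(1+4G^2)^{-1/2}\), \(M_1=Mn_h/(n_g+n_h)\) and \(M_2=M-M_1\). Define a tuple by \(u=1/2\) and
\begin{align*}
 x-u&=\lambda\sqrt{\frac{\ell+\log g}{2n_g}},&a-x&=\lambda\sqrt{\frac{M_1}{2n_g}},\\
 u-y&=\lambda\sqrt{\frac{L-\ell+\log h}{2n_h}},&y-b&=\lambda\sqrt{\frac{M_2}{2n_h}} .
\end{align*}
Then \(a-b=\lambda G\), and all five entries lie within \(\lambda G<1/2\) of \(1/2\). On this interval \(v(1-v)\ge\lambda^2/4\), so Taylor's formula gives \(\kl(v,v')\le2(v-v')^2/\lambda^2\). The tuple is therefore feasible.

Finally, with \(\Gamma=\max_g\sqrt{(L+M+\log g)/n_g}\), formula \eqref{eq:G} gives \(\Gamma/\sqrt2\le G\le(1+\sqrt2)\Gamma\). For the first inequality, assign all of \(L\) to a cluster attaining \(\Gamma\).

(ii) The maximum in \eqref{eq:G} is attained at \((g,h)=(r-1,r)\), with the first two radicands equal. The corresponding \(\ell=[L+\log\{r/(r-1)\}]/2\) is admissible because \(L\ge\log2\).

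For any pair, \eqref{eq:N} implies \(n_1\kl(x,u)+n_1\kl(y,u)\le\bar L\). Maximize \(a-b\) under this weaker constraint and \eqref{eq:A}. The problem is convex and invariant under
\[
 (a,b,x,y,u)\mapsto(1-b,1-a,1-y,1-x,1-u).
\]
It therefore has a solution with \(u=1/2\), \(y=1-x\) and \(b=1-a\), and its value is the stated maximum. Since \(\bar L/2\ge\log r\), this solution also satisfies \eqref{eq:N} for the pair \((r-1,r)\). \(\square\)

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:ks}.}
All examples below have independent Bernoulli coordinates. For such data, \(\wh\Delta_j\) is the range of the cluster frequencies.

(i) Put \(\gamma'=(\log s)/n_1\to\gamma\). A feasible tuple has \(\kl(x,u)\le\gamma'\), \(\kl(x,a)\le\gamma'\) and, by Pinsker's inequality, \(|b-u|=o(1)\) uniformly. Conversely, the first two conditions together with \(b=y=u\) imply feasibility. The maximization of \(a-u\) under those two conditions is convex and invariant under \((a,x,u)\mapsto(1-u,1-x,1-a)\). Hence it has a solution with \(x=1/2\) and \(u=1-a\). Since
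\[
 \kl\{1/2,(1+d)/2\}=-\tfrac12\log(1-d^2),
\]
we obtain \(D(\log s,\log s)\to d_\gamma\). Corollary~\ref{cor:minimax} gives \(\delta^*_\eta\to d_\gamma\).

Next suppose that fixed numbers \(a,b,x,y,u\in[0,1]\), with \(a\ne b\), satisfy
\begin{equation}
\label{eq:ksfail}
 \kl(x,u)<\gamma,\qquad\kl(y,a)<\gamma,\qquad|y-b|<|x-u|.
\end{equation}
Give inactive coordinates the parameters \((u,u)\) and active ones \((a,b)\). By Hoeffding's inequality, the frequencies in cluster~2 converge in probability to their parameters, uniformly over coordinates. Now apply Lemma~\ref{lem:binomial} with \(c=1\) to cluster~1. With probability tending to one, some inactive coordinate has frequency within \(3/\sqrt{n_1}\) of \(x\), and some active coordinate has frequency within \(3/\sqrt{n_1}\) of \(y\). Thus KS ranking fails at \(|a-b|\).

For \(d=d_\gamma\),
\[
 \kl\left(\frac{1+d}2,\frac12\right)=\sum_{i\ge1}\frac{d^{2i}}{2i(2i-1)}<\sum_{i\ge1}\frac{d^{2i}}{2i}=\gamma .
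\]
So some \(\tau\in(d/2,1/2)\) has \(\kl(1/2+\tau,1/2)<\gamma\). For small \(\xi>0\), take
\[
 u=y=\tfrac12,\qquad x=\tfrac12+\tau,\qquad a=\tfrac{1+d}2-\xi,\qquad b=\tfrac12-\tau+\xi .
\]
Then \eqref{eq:ksfail} holds and \(a-b>d\).

For the last assertion of (i), choose \(u\in(e^{-\gamma},1/2)\) with \(2u\log\{1/(1-\delta)\}<\gamma\). Take \(x=1\), \(a=\delta\), \(b=0\) and \(y=\min(\delta,1-2u)\). Then \(\kl(y,a)\le2u\log\{1/(1-\delta)\}\), and \eqref{eq:ksfail} holds again.

(ii) The largest contribution to \(\nu G(\log s,\log s)\) tends to \(2\) for the two small clusters. It tends to \(2\sqrt2\) for pairs with one large cluster, and also for pairs with two. Proposition~\ref{prop:explicit} and Corollary~\ref{cor:minimax} give \(\delta^*_\eta\sim2\sqrt2/\nu\).

Since the classes \(\cP(s,\delta)\) are nested, we may assume \(\kappa>2\sqrt2\). Choose \(\zeta<\zeta'<\sqrt2\) with \(\kappa/2-\zeta<1/2\). In active coordinates, give clusters 1 and 2 the parameters \(1/2\pm\kappa/(2\nu)\). Let all other parameters be \(1/2\).

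By Lemma~\ref{lem:binomial}, an active coordinate has its first two frequencies within \(3\nu^{-3/2}\) of \(1/2\pm\zeta/\nu\) with probability at least
\[
 \exp[-\{4(\kappa/2-\zeta)^2+o(1)\}\nu]\gg1/s .
\]
With probability tending to one such a coordinate exists. Let \(j_*\) be the first. Its choice is independent of clusters \(3,\ldots,r\).

By the same lemma, a large cluster has frequency within \(3\nu^{-2}\) of \(1/2+\zeta'/\nu\) with probability at least \(\exp[-\{2\zeta'^2+o(1)\}\nu^2]\gg1/r\). The same holds for \(1/2-\zeta'/\nu\). Let \(V_j\) be the range of the frequencies in clusters \(3,\ldots,r\). It follows that \(\wh\Delta_{j_*}=V_{j_*}\) with probability tending to one.

The \(V_j\) are independent and identically distributed, they are independent of \(j_*\), and \(\wh\Delta_j\ge V_j\) for every \(j\). By exchangeability, the probability that \(\wh\Delta_{j_*}\) strictly exceeds every inactive \(\wh\Delta_j\) is at most \(1/(p_0+1)+o(1)\). \(\square\)

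\end{document}
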